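# Adversarial Execution Delays Act as Adversarial Forces on High-Frequency Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed reinforcement learning (RL) agent may control a machine that differs from its simulator, and its commands may arrive late. Recent work proposes that training against adversarial timing also protects against changed dynamics, and conjectures a formal link when information is stale. We prove such a link and compute its exchange rate. The setting is a bounded Lipschitz control-affine plant with a fixed horizon and step $h\to0$, and a Gaussian policy with fixed standard deviation $\sigma$. An adversarial clock inspects the pending commands and draws each execution delay from a distribution in a set $\mathcal U$. We show that this clock acts as an adversary applying input forces of norm up to $\sigma w(\mathcal U)$, where $w$ is the Gaussian width. With noisy sensors, a clock reproduces any force strategy of smaller radius, up to $O(\sqrt h)$ in the return and in the total variation of the readings. One clock does so for all measurable policies of the sensor history. If the actuators are independent, the two robust control problems have asymptotically equal values, near-optimal policies transfer from timing to forces, and the radius is sharp. For fully actuated robots, the guarantee covers small changes of mass, friction and gravity. In the same limit, delay randomization, observation-only delays and the decision-time adversary of the earlier work give no such uniform guarantee for any change of plant.

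## 1 Introduction

A policy trained in simulation must cope with hardware whose masses and frictions were modeled imperfectly. Robust RL prepares for this by optimizing against a set of models or against disturbance forces (Wiesemann et al., 2013; Pinto et al., 2017; Tessler et al., 2019). Latency is usually treated as a separate problem (Derman et al., 2021; Bouteiller et al., 2021; Valensi et al., 2024). Appx. A discusses earlier work in detail.

Anonymous (2027) proposed that the two problems are one. In their decision-time-robust semi-Markov decision processes (DTR-SMDPs), an adversary chooses how long each decision is held. They rewrite this game as a robust MDP whose kernels are mixtures of multi-step nominal kernels, and they observe empirical transfer to changed gravity. Their theorem does not say whether any physically different plant is covered. It also needs fresh observations, and their closing conjecture is that a link between timing and dynamics survives when information is stale.

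We study a *stale clock*, which decides at every step which of the last $D$ commands is executed. A stochastic policy sends commands that scatter around its intention. By favoring those that err in a chosen direction, the clock turns zero-mean exploration noise into a sustained force. The difficulty is to obtain a guarantee for every policy. A policy with memory might recognize the clock and behave well only in its presence, so the imitation must be statistically undetectable.

Our results concern control-affine plants over a fixed horizon as the step $h$ tends to zero. **Simulation.** In Sec. 3.1, for Gaussian policies of a noisy sensor history, we show that a clock imitates any force adversary of radius below $\sigma w(\mathcal U)$. No continuity or memory restriction is placed on the policy. **Equivalence.** Sec. 3.2 gives a reverse reduction for plants with independent actuators, so the two robust values agree in the limit. **Sharpness.** Under the same assumption, Sec. 3.3 determines which plants a clock certifies, up to a boundary case. DTR-SMDPs and delay randomization certify only the nominal plant. **Other policy classes.** Sec. 3.4 treats Lipschitz feedback with exact readings, non-Gaussian exploration, and policies that remember their sampled actions. Sec. 4 computes the radius in examples.

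## 2 Preliminaries

**Plants.** Fix a horizon $T$ and a step $h\in(0,1]$, and let $n=\lceil T/h\rceil$. From a given $x_0$, the state $x_t\in\mathbb R^p$ responds to the executed input $u_t\in\mathbb R^k$ by
$$x_{t+1}=x_t+h\big(f(x_t)+B(x_t)u_t\big),\qquad 0\le t<n. \tag{1}$$
The maps $f$ and $B$ are bounded and Lipschitz. The plant has *independent actuators* if $B(x)$ has full column rank and its pseudoinverse $B(x)^+$ is bounded in $x$. This allows underactuated plants.

**Gaussian policies.** The agent reads $y_t=x_t+\eta\zeta_t$, chooses a mean $m_t\in M$, and sends the command
$$a_t=m_t+\sigma\xi_t .$$
Here $\zeta_t,\xi_t$ are independent standard Gaussian vectors and $\sigma>0$. The set $M\subset\mathbb R^k$ is compact and convex with nonempty interior. Except in Thm. 4, $\eta\in(0,1]$.

The class $\Pi$ consists of all policies in which $m_t$ is a measurable function of $y_0,\dots,y_t$ and a private random seed. Such a policy may depend on $h$. It knows its past means, but it is not told the realized noise $\xi_s$.

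**Returns.** For $\gamma\in(0,1]$, a bounded Lipschitz reward $R$ and a convex Lipschitz cost $\ell:M\to[0,\infty)$, put
$$G(x,m)=h\sum_{t<n}\gamma^{th}\big(R(x_t)-\ell(m_t)\big).$$
We write $J(\pi,\cdot)=\mathbb E\,G$ for the return of $\pi$ against a given adversary. Adversaries may randomize and may use the whole history of play, but they do not see the policy's seed.

**Robust MDPs.** A *force adversary* $\varphi$ of radius $r$ acts after $m_t$ is chosen and before $\xi_t$ is drawn. It picks a vector $g_t$ and a matrix $\Gamma_t$, and the plant executes
$$u_t=a_t+g_t+\Gamma_t(a_t-m_t),\qquad |g_t|\le r,\quad \|\Gamma_t\|\le\kappa .$$
The constant $\kappa\ge0$ is arbitrary but fixed. For $\kappa=0$, this is the usual rectangular ball of input disturbances. The matrix $\Gamma_t$ lets us include changes of mass or actuator gain, which also rescale the noise. We define $J_r(\pi)=\inf_\varphi J(\pi,\varphi)$.

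**Constants.** The letter $C$ denotes constants that may depend on $f,B,R,\ell,M,T,\sigma,\kappa$, the dimensions and the maximal delay $D$. They do not depend on $h$, $\eta$, the margin $\varepsilon$ below, the policy or the adversary.

## 3 Stale Clocks

Let $\Delta_{[D]}$ be the set of distributions on $\{1,\dots,D\}$, and let $\mathcal U\subseteq\Delta_{[D]}$ be nonempty and compact. At time $t$, a *clock* $\chi$ picks $\tau_t\in\mathcal U$. A delay $d_t\sim\tau_t$ is then drawn, and the plant executes
$$u_t=a_{t-d_t}.$$
The executed command was thus computed from a stale reading. The clock sees the command queue, which is part of the usual augmented state of a delayed MDP. Initially the queue holds $a_s=m_\circ+\sigma\xi_s$ for $-D\le s<0$, with a fixed $m_\circ\in M$. We define $J_{\mathcal U}(\pi)=\inf_\chi J(\pi,\chi)$.

The main example is the fixed-mean set $\mathcal U_{c,D}=\{\tau:\sum_i i\,\tau(i)=c\}$ of Anonymous (2027). The quantity that governs our results is
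$$\rho:=\sigma\,w(\mathcal U),\qquad w(\mathcal U):=\mathbb E\max_{\tau\in\mathcal U}\sum_{i=1}^D\tau(i)Z_i,\qquad Z\sim\mathcal N(0,I_D).$$
The Gaussian width $w(\mathcal U)$ is positive exactly when $\mathcal U$ has at least two elements. Note that $\rho$ does not depend on the plant or on the number of actuators.

### 3.1 Stale clocks simulate forces

**Theorem 1.** *Let $0<\varepsilon\le\min\{1,\rho\}$. For every force adversary $\varphi$ of radius $\rho-\varepsilon$, there is a clock $\chi$ such that, for all $\pi\in\Pi$,*
$$\mathrm{TV}\big(\mathrm{Law}_{\pi,\chi}(y,m),\ \mathrm{Law}_{\pi,\varphi}(y,m)\big)+\big|J(\pi,\chi)-J(\pi,\varphi)\big|\le\frac{C\sqrt h}{\varepsilon\eta},$$
*where $(y,m)$ is the entire sequence of readings and means. In particular,*
$$J_{\rho-\varepsilon}(\pi)\ \ge\ J_{\mathcal U}(\pi)-\frac{C\sqrt h}{\varepsilon\eta}\qquad\text{for all }\pi\in\Pi. \tag{2}$$
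*The law of the delay sequence under $\chi$ depends only on $\mathcal U$. If $\mathcal U=\Delta_{[D]}$, then $\chi$ executes commands in order: $t-d_t$ is almost surely nondecreasing.*

Inequality (2) is a zero-shot guarantee. The worst-case return under timing perturbations of the nominal simulator bounds the return under a whole ball of forces. The ball keeps its radius even though the largest physical delay, $Dh$, tends to zero.

The proof is in Appx. B.2. The clock runs a private copy of the perturbed plant and favors commands whose noise pushes the real plant toward that copy. Matching only the average force would leave a random discrepancy of order $\sqrt h$, which $1/h$ readings are enough to detect. Feedback reduces the discrepancy to order $h$. A change of measure then removes the dependence on the policy.

### 3.2 The two robust problems are equivalent

A policy whose mean oscillates rapidly gives the clock additional leverage, so we cannot expect to reverse (2) policy by policy. However, the agent can remove that leverage at vanishing cost.

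**Theorem 2.** *Assume independent actuators, and let $0\le\varepsilon\le\rho$. For every $\pi'\in\Pi$ there is $\pi\in\Pi$ with*
$$\min\{J_{\mathcal U}(\pi),\,J_\rho(\pi)\}\ \ge\ J_{\rho-\varepsilon}(\pi')-C(\varepsilon+h^{1/5}).$$

**Corollary 1.** *Assume independent actuators and $h^{1/4}\le\rho$. Then*
$$\Big|\sup_{\pi\in\Pi}J_{\mathcal U}(\pi)-\sup_{\pi\in\Pi}J_\rho(\pi)\Big|\le\frac{Ch^{1/5}}{\eta}.$$
*Moreover, every $\delta$-optimal policy against clocks is $(\delta+Ch^{1/5}/\eta)$-optimal against forces of radius $\rho-h^{1/4}$.*

Both are proved in Appx. B.3. In the limit, the robust value depends on the timing set only through its Gaussian width.

### 3.3 Characterizing the certified plants

Let $(\tilde f,\tilde B)$ be another bounded Lipschitz plant, and let $\tilde J(\pi)$ be the return on it with $u_t=a_t$. Fix $\eta$. We say that $\mathcal U$ *certifies* this plant if, for every $x_0,T,\gamma,R,\ell$,
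$$\liminf_{h\to0}\ \inf_{\pi\in\Pi}\big(\tilde J(\pi)-J_{\mathcal U}(\pi)\big)\ge0 .$$
The same definition applies to any other timing model, with its worst-case return in place of $J_{\mathcal U}$.

The *force distance* $r_*$ of the plant is the infimum of those $r$ for which
$$\tilde f(x)+\tilde B(x)m-f(x)-B(x)m\in\{B(x)g:|g|\le r\}\qquad\text{for all }x\in\mathbb R^p,\ m\in M.$$
If there is no such $r$, then $r_*=\infty$.

**Theorem 3.** *Assume that the nominal plant has independent actuators.*

1. *If $r_*<\rho$, then $\mathcal U$ certifies $(\tilde f,\tilde B)$.*
2. *If $r_*>\rho$, it does not.*
3. *With delays or holding times bounded by $D$, each of the following models certifies no plant other than $(f,B)$: execution delays independent of the commands; adversarial delays on readings only, with fresh exploration noise; and DTR-SMDPs with Gaussian repeated actions or chunks.*

The proof is in Appx. B.4. The conjectured link therefore holds when the adversary can select among actions that have already been sampled, and fails when it can only age the readings. Part 3 concerns guarantees that are uniform over policies and rewards as $h\to0$. It does not contradict the transfer that Anonymous (2027) measure on particular tasks at a fixed step.

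### 3.4 Other policy classes

Sensor noise is what lets Thm. 1 cover arbitrary policies. For Lipschitz feedback it is unnecessary, and the equivalence holds policy by policy. The proofs for this subsection are in Appx. B.5.

**Theorem 4.** *Let $\eta=0$ and $m_t=\mu(x_t)$ for a Lipschitz map $\mu:\mathbb R^p\to M$. Then $|J_{\mathcal U}(\mu)-J_\rho(\mu)|\le C\sqrt h$, where $C$ also depends on the Lipschitz constant of $\mu$.*

The zero-shot guarantee does not require Gaussian exploration.

**Proposition 1.** *Let $\mathcal U=\Delta_{[D]}$. Consider policies that map the sensor history and seed to a distribution $\nu_t$ on $M$, visible to the adversary, with mean $m_t$ and $a_t\sim\nu_t$. Suppose that every output $\nu$, with mean $m$, satisfies*
$$\mathbb E\max_{i\le D}\langle\theta,a^i-m\rangle\ge\rho'\qquad\text{for all unit }\theta,$$
*where $a^1,\dots,a^D$ are independent samples from $\nu$. Then Thm. 1 holds for these policies with $\rho'$ in place of $\rho$.*

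This covers clipped Gaussians. It also covers finite action sets with a floor on each action probability, since such a plant takes the form (1) once its actions are identified with the vertices of a simplex.

Finally, a policy that sees its own samples can try to cancel their noise. A positive radius survives.

**Proposition 2.** *Suppose $\mathcal U$ has at least two elements, and let $j$ be the first index at which they do not all agree. Put*
$$\rho''=\frac{\sigma}{\sqrt{2\pi}}\Big(\max_{\tau\in\mathcal U}\tau(j)-\min_{\tau\in\mathcal U}\tau(j)\Big).$$
*With $\rho''$ in place of $\rho$, both inequalities of Thm. 1 hold for all policies whose mean $m_t$ may also depend on $a_0,\dots,a_{t-1}$. The simulating clock has an i.i.d. delay sequence.*

Thus a delay log can be exactly i.i.d. while its correlation with the commands exerts a prescribed force.

## 4 Examples

**Timing sets.** A singleton has width zero. The full simplex has $w(\Delta_{[2]})=1/\sqrt\pi$, and $w(\Delta_{[D]})\sim\sqrt{2\log D}$ as $D\to\infty$.

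The set $\mathcal U_{2,4}$ used in the experiments of Anonymous (2027) is the triangle with vertices $(0,1,0,0)$, $(\frac12,0,\frac12,0)$ and $(\frac23,0,0,\frac13)$. By Cauchy's formula, the Gaussian width of a planar convex set is its perimeter divided by $2\sqrt{2\pi}$. Hence
$$w(\mathcal U_{2,4})=\frac{\sqrt3+\sqrt7}{4\sqrt\pi}\approx0.617 .$$
Applied to the command queue, this set certifies forces up to about $0.617\sigma$. Applied to holding times as in a DTR-SMDP, it has radius zero.

**Mass, friction and gravity.** Consider a fully actuated robot
$$H(q)\ddot q+F_c(q,\dot q)+F_f(q,\dot q)+F_g(q)=u,$$
with smooth positive definite inertia $H$ and smooth Coriolis, friction and gravity terms. To meet our boundedness assumption, evaluate the vector field at the projection of the state onto a compact convex operating region.

Scale all masses by $\alpha_m$, friction by $\alpha_f$ and gravity by $\alpha_g$. Dividing the new equation by $\alpha_m$ gives
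$$r_*\le\Big|\frac1{\alpha_m}-1\Big|\max_{m\in M}|m|+\Big|1-\frac{\alpha_f}{\alpha_m}\Big|\sup|F_f|+|1-\alpha_g|\sup|F_g| .$$
By Thm. 3, the modified robot is certified whenever the right side is below $\sigma w(\mathcal U)$. On an underactuated robot, a change of gravity that produces an acceleration outside the range of $B$ has $r_*=\infty$, and no timing set certifies it.

## 5 Conclusion

For Gaussian policies on control-affine plants at high control rates, an adversary that schedules the command queue acts as a ball of input forces of radius $\sigma w(\mathcal U)$. This gives a positive answer, in this setting, to the conjecture of Anonymous (2027). It also shows that the guarantee comes from letting the clock react to sampled actions.

The main limitation is that the error bounds are useful only for small $h$, and their constants grow at least exponentially with the horizon. We do not treat contacts or process noise, and we report no experiments. For general $\mathcal U$, the clock may execute commands out of order. The boundary case $r_*=\rho$ and the exact radius for the policies of Prop. 2 remain open.

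## References

Anonymous. Temporally robust reinforcement learning. Under review at ICLR, 2027.

Y. Azar, A. Broder, A. Karlin, and E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 1999.

C.-Z. Bai, F. Pasqualetti, and V. Gupta. Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica*, 2017.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

Y. Bouteiller, S. Ramstedt, G. Beltrame, C. Pal, and J. Binas. Reinforcement learning with random delays. *ICLR*, 2021.

I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 2003.

E. Derman, G. Dalal, and S. Mannor. Acting in delayed environments with non-stationary Markov policies. *ICLR*, 2021.

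R. Dwivedi, O. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.

H. Fujioka. A discrete-time approach to stability analysis of systems with aperiodic sample-and-hold devices. *IEEE Transactions on Automatic Control*, 2009.

C.-Y. Kao and B. Lincoln. Simple stability criteria for systems with time-varying delays. *Automatica*, 2004.

K. Katsikopoulos and S. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control*, 2003.

N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

R. Pemantle and J. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and their Applications*, 1999.

L. Pinto, J. Davidson, R. Sukthankar, and A. Gupta. Robust adversarial reinforcement learning. *ICML*, 2017.

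D. Schwarzmann and J. Lunze. Robust control design for LTI systems with sampling-time jitter. arXiv:2611.17046, 2026.

I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

J. Sintes, A. Bušić, and J. Zhu. Structural equivalence and learning dynamics in delayed MARL. arXiv:2605.04345, 2026.

C. Tessler, Y. Efroni, and S. Mannor. Action robust reinforcement learning and applications in continuous control. *ICML*, 2019.

D. Valensi, E. Derman, S. Mannor, and G. Dalal. Tree search-based policy optimization under stochastic execution delay. *ICLR*, 2024.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

## A Related Works

**Delayed and robust RL.** The question and the fixed-mean timing sets come from Anonymous (2027). Bouteiller et al. (2021) and Valensi et al. (2024) study random execution delays under which commands can be dropped or repeated. The latter list state-dependent delays as future work. Observation and execution delays are equivalent in standard non-adversarial models (Katsikopoulos & Engelbrecht, 2003; Sintes et al., 2026). Thm. 3 separates them when timing is adversarial and exploration noise is fixed. Our force adversary follows Pinto et al. (2017) and the noisy-action model of Tessler et al. (2019).

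**Jitter as plant uncertainty.** Control theory covers timing errors by a norm-bounded perturbation and applies a small-gain theorem (Kao & Lincoln, 2004; Fujioka, 2009; Schwarzmann & Lunze, 2026). These results derive timing robustness from robustness to model uncertainty, for linear loops. We are not aware of an earlier result in the opposite direction that has a sharp radius or covers arbitrary policies on nonlinear plants.

**Techniques.** Steering an accumulated error toward zero is Blackwell's (1956) approachability rule. Following a simulated guide is due to Krasovskii & Subbotin (1988). Keeping that error bounded to gain accuracy is the principle of sigma-delta modulation (Daubechies & DeVore, 2003), and Lemma 2 is a lagged variant of standard drift bounds (Pemantle & Rosenthal, 1999). Control by selection among random samples appears in Azar et al. (1999) and Dwivedi et al. (2019), and as an attack on SGD in Shumailov et al. (2021). Bai et al. (2017) measure the detectability of attacks on control systems by relative entropy.

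## B Proofs

Each experiment is built from independent primitives: the players' seeds, the vectors $\zeta_t$ and $\xi_t$, and uniform variables $\upsilon_t$ used to draw $d_t$ from $\tau_t$. Let $\mathcal H_t$ be generated by the seeds and by $(\zeta_s,\xi_s,\upsilon_s)_{s<t}$. We write $\|\cdot\|_q$ for the $L^q$ norm. For a random sequence $e$, put
$$[e]_q=\Big(\frac1n\sum_{t=1}^n\mathbb E|e_t|^q\Big)^{1/q}.$$

An input sequence is *tame* if each term has norm at most $C$ times one plus the sum of the norms of at most $D+1$ standard Gaussian vectors. All input sequences below are tame.

### B.1 Three lemmas

**Lemma 1 (largest bias).** *For every policy and clock, the executed noise $b_t=\sigma\xi_{t-d_t}$ satisfies $|\mathbb E[b_t\mid\mathcal H_{t-D}]|\le\rho$.*

*Proof.* Fix a unit vector $\theta$. Averaging $\langle\theta,b_t\rangle$ over $\upsilon_t$ gives
$$\sigma\sum_i\tau_t(i)\langle\theta,\xi_{t-i}\rangle\le\sigma\max_{\tau\in\mathcal U}\sum_i\tau(i)\langle\theta,\xi_{t-i}\rangle .$$
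The $D$ projections are independent standard Gaussians, independent of $\mathcal H_{t-D}$. So the right side has conditional mean $\rho$. Take the supremum over a countable dense set of directions. □

**Lemma 2 (pursuit).** *Let $X_0,\dots,X_{n-1}$ be random vectors with $\|X_t\|_8\le C$, and let $S_t=\sum_{0\le s<t}X_s$, with $S_t=0$ for $t\le0$. Put*
$$\theta_t=-S_{t-2D}/|S_{t-2D}|, \tag{3}$$
*taking a fixed unit vector when $S_{t-2D}=0$. Suppose that, for some $\varepsilon\in(0,1]$ and all $0\le t<n$,*
$$\mathbb E\big[|S_{t-2D}|^4\,(\langle\theta_t,X_t\rangle-\varepsilon)\big]\ge0. \tag{4}$$
*Then $[S]_4\le C/\varepsilon$.*

*Proof.* Write $S'=S_{t-2D}$ and $W=\sum_{s=\max(0,t-2D)}^t|X_s|$. The function $|\cdot|^5$ has gradient $5|S'|^3S'$ at $S'$, and its Hessian at a point $v$ has norm at most $20|v|^3$. The segment from $S_t$ to $S_{t+1}$ stays within distance $W$ of $S'$. Therefore
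$$|S_{t+1}|^5-|S_t|^5\le-5|S'|^4\langle\theta_t,X_t\rangle+20(|S'|+W)^3W^2 .$$
By Young's inequality, the last term is at most $\varepsilon|S'|^4+C\varepsilon^{-3}W^8+80W^5$. Take expectations, use (4), and sum over $t$:
$$0\le\mathbb E|S_n|^5\le-4\varepsilon\sum_{t<n}\mathbb E|S_{t-2D}|^4+Cn\varepsilon^{-3}.$$
Since $|S_{t+1}|\le|S'|+W$, the claim follows. □

**Lemma 3 (stability).** *Let $x$ and $z$ solve (1) from the same point, with tame inputs $u$ and $v$. Put $e_t=\sum_{s<t}(u_s-v_s)$. Then $[x-z]_2\le Ch\,[e]_4$.*

*Proof.* Let $L\ge1$ bound the norms and Lipschitz constants of $f$ and $B$. Put $\lambda_t=1+|u_t|+|v_t|$ and $\delta_t=x_t-z_t-hB(z_t)e_t$. Then $\delta_0=0$ and
$$\delta_{t+1}-\delta_t=h\big(f(x_t)-f(z_t)\big)+h\big(B(x_t)-B(z_t)\big)u_t-h\big(B(z_{t+1})-B(z_t)\big)e_{t+1}.$$
We have $|x_t-z_t|\le|\delta_t|+hL|e_t|$ and $|z_{t+1}-z_t|\le hL\lambda_t$. Hence
$$|\delta_{t+1}|\le(1+hL\lambda_t)|\delta_t|+h^2L^2\lambda_t(|e_t|+|e_{t+1}|).$$
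With $\Lambda=h\sum_{s<n}\lambda_s$, iteration gives
$$\max_t|\delta_t|\le h^2L^2\exp(L\Lambda)\sum_{s<n}\lambda_s(|e_s|+|e_{s+1}|).$$
By Jensen's inequality and tameness, $\mathbb E\exp(8L\Lambda)\le\max_s\mathbb E\exp(8L(T+1)\lambda_s)\le C$. Apply Hölder's inequality to each summand, with exponents $8,8,4$. This yields $\|\max_t|\delta_t|\|_2\le Ch^2\sum_{s\le n}\|e_s\|_4\le Ch[e]_4$. Adding the term $hB(z_t)e_t$ completes the proof. □

### B.2 Proof of Theorem 1

**Step 1: The clock.** The clock's seed contains a seed for $\varphi$ and independent standard Gaussian vectors $\tilde\xi_t$. It runs a virtual plant $z$ according to (1), from $z_0=x_0$, with input
$$v_t=m_t+g_t+\sigma(I+\Gamma_t)\tilde\xi_t .$$
Here $(g_t,\Gamma_t)$ is the choice of $\varphi$ on the history with states $z$, readings $y$, means $m$ and commands $m+\sigma\tilde\xi$.

For $Z\in\mathbb R^D$, let $\tau^*(Z)$ be the lexicographically first maximizer of $\sum_i\tau(i)Z_i$ over $\mathcal U$. The clock gives command $s$ the *score* $Z_s=\langle\theta_s,\xi_s\rangle$ and plays
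$$\tau_t=\tau^*(Z_{t-1},\dots,Z_{t-D}).$$
The direction $\theta_s$ is defined by (3), with
$$X_s=N_sa_s-v_s,\qquad N_s=\sum_{i=1}^D\mathbf 1\{d_{s+i}=i\}.$$
Thus $N_s$ counts the executions of command $s$. To define it for $s$ near $n$, continue the queue for $D$ more steps with mean $m_\circ$ and a fixed direction.

The vector $S_{s-2D}$ involves only delays drawn before time $s-D$, and $\xi_s=(a_s-m_s)/\sigma$ is visible to the clock. So the construction is causal. It does not refer to $\pi$.

The direction $\theta_s$ is a function of $(\xi_j)_{j<s}$ and of primitives other than $\xi$. Conditionally on all of these, $Z_s$ is standard Gaussian. The scores are therefore i.i.d. and independent of $\upsilon$, so the law of the delays depends only on $\mathcal U$.

If $\mathcal U=\Delta_{[D]}$, the executed command has the highest score in a sliding window. If its index decreased from one step to the next, both indices would lie in both windows and their scores would be equal. This has probability zero.

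**Step 2: A hybrid experiment.** Let $\mathbb P$ be the law of the experiment $(\pi,\chi)$. Define $\hat{\mathbb P}$ by the same rules, except that the readings come from the virtual plant: $y_t=z_t+\eta\zeta_t$.

Under $\hat{\mathbb P}$, the process $(z,y,m)$ has exactly the law of the experiment $(\pi,\varphi)$. It is a function of the seeds and of $\zeta$ alone. In particular, the whole sequence of means is independent of $(\xi,\upsilon)$, whatever the policy is.

**Step 3: Tracking in the hybrid.** Fix $0\le s<n$. Let $\mathcal K_s$ be generated by the seeds, all of $\zeta$, and $(\xi_j,\upsilon_j)_{j\le s-D}$. Under $\hat{\mathbb P}$, the variables $m_s$, $v_s$, $S_{s-2D}$ and $\theta_s$ are $\mathcal K_s$-measurable. By the argument of Step 1, given $\mathcal K_s$, the scores $(Z_j)_{j>s-D}$ are i.i.d. standard Gaussians, independent of $(\upsilon_j)_{j>s-D}$.

At time $s+i$, the window consists of such scores, and $Z_s$ occupies position $i$. With $Z'\sim\mathcal N(0,I_D)$, we obtain
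$$\hat{\mathbb E}[N_s\mid\mathcal K_s]=\sum_i\mathbb E\,\tau^*(Z')(i)=1,\qquad \hat{\mathbb E}[N_sZ_s\mid\mathcal K_s]=\sum_i\mathbb E\big[\tau^*(Z')(i)\,Z'_i\big]=w(\mathcal U). \tag{5}$$
Now $\langle\theta_s,X_s\rangle=N_s\langle\theta_s,m_s\rangle+\sigma N_sZ_s-\langle\theta_s,v_s\rangle$. The mean $m_s$ cancels in conditional expectation, leaving
$$\hat{\mathbb E}[\langle\theta_s,X_s\rangle\mid\mathcal K_s]=\rho-\langle\theta_s,g_s\rangle-\sigma\langle\theta_s,(I+\Gamma_s)\tilde\xi_s\rangle .$$
The first two terms sum to at least $\varepsilon$. The vector $\tilde\xi_s$ is centered and independent of $(S_{s-2D},\Gamma_s)$. Hence (4) holds, and Lemma 2 gives $[S]_4\le C/\varepsilon$.

The sums $\sum_{0\le s<t}N_sa_s$ and $\sum_{0\le j<t}u_j$ count the same executions, except possibly those at times in $[0,D)$ or $[t,t+D)$. So $e_t=\sum_{j<t}(u_j-v_j)$ satisfies $\|e_t-S_t\|_4\le C$. By Lemma 3,
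$$[x-z]_2\le Ch/\varepsilon\qquad\text{under }\hat{\mathbb P}. \tag{6}$$

**Step 4: Change of measure.** Let $\omega$ collect all primitives except $\zeta$, and regard $\mathbb P$ and $\hat{\mathbb P}$ as laws of $(\omega,y)$. They give $\omega$ the same law. In both, $x_t$ and $z_t$ are the same functions of $(\omega,y_0,\dots,y_{t-1})$. Given those variables, $y_t$ is $\mathcal N(x_t,\eta^2I)$ under $\mathbb P$ and $\mathcal N(z_t,\eta^2I)$ under $\hat{\mathbb P}$. The chain rule and (6) give
$$\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb P)=\sum_{t<n}\frac{\hat{\mathbb E}|x_t-z_t|^2}{2\eta^2}\le\frac{Cnh^2}{\varepsilon^2\eta^2}\le\frac{Ch}{\varepsilon^2\eta^2}.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\hat{\mathbb P})\le C\sqrt h/(\varepsilon\eta)$. With Step 2, this proves the bound on the law of $(y,m)$.

Since $G$ is bounded and $R$ is Lipschitz,
$$\big|\mathbb E\,G(x,m)-\hat{\mathbb E}\,G(z,m)\big|\le C\,\mathrm{TV}(\mathbb P,\hat{\mathbb P})+\hat{\mathbb E}\,|G(x,m)-G(z,m)|\le\frac{C\sqrt h}{\varepsilon\eta}.$$
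The two expectations on the left are $J(\pi,\chi)$ and $J(\pi,\varphi)$. Finally, $J_{\mathcal U}(\pi)\le J(\pi,\chi)$, and taking the infimum over $\varphi$ gives (2). □

### B.3 Proofs for Section 3.2

**Proof of Theorem 2.** Put $N=\lceil h^{-4/5}\rceil$, and define the moving average $(Ac)_t=\frac1N\sum_{i=1}^Nc_{t-i}$. Each of $Nh$, $N^{-1/2}$ and $N^{-3/2}/h$ is at most $2h^{1/5}$.

**Step 1: The policy.** Using its seed, $\pi$ runs $\pi'$ on an internal plant $z$, with $z_0=x_0$ and independent noises $\tilde\zeta,\tilde\xi$. Let $\tilde m_t$ be the mean chosen by $\pi'$, and put $\tilde m_t=m_\circ$ for $t<0$. The real mean is
$$m_t=(A\tilde m)_t\in M .$$
The internal input is $v_t=\tilde m_t+\sigma\tilde\xi_t+\tilde g_t$. We set $\tilde g_t=0$ for $t<2N$. For $t\ge2N$, we let $\bar y=Ay$ and take $\tilde g_t$ to be the projection of
$$\hat g_t=B(\bar y_t)^+\Big(\frac{\bar y_t-\bar y_{t-N}}{Nh}-f(\bar y_t)\Big)-(A^2m)_t$$
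onto the ball of radius $\rho-\varepsilon$.

Fix a real adversary, either a clock or a force adversary of radius $\rho$. Then $\tilde g_t$ is a function of $(\tilde m_s)_{s<t}$ and of randomness independent of the internal primitives. It is therefore an admissible force adversary of radius $\rho-\varepsilon$ against $\pi'$. Hence
$$\mathbb E\,G(z,\tilde m)\ge J_{\rho-\varepsilon}(\pi'). \tag{7}$$

**Step 2: The averaged disturbance is near the ball.** For a clock, put $b_t=\sigma\xi_{t-d_t}$. For a force adversary, put $b_t=u_t-m_t$. Set $b_t=0$ for $t<0$. Consecutive real means differ by at most $C/N$, so in both cases
$$|u_t-m_t-b_t|\le C/N. \tag{8}$$
Let $\beta_t=\mathbb E[b_t\mid\mathcal H_{t-D}]$. Then $|\beta_t|\le\rho$, by Lemma 1 for a clock and by definition for a force adversary.

The vector $b_t-\beta_t$ is $\mathcal H_{t+1}$-measurable. Along each residue class modulo $D+1$, these vectors are therefore martingale differences. The weights of $A^2$ are nonnegative, sum to one, and are at most $1/N$. Burkholder's inequality, in the form $\|\sum_jY_j\|_4^2\le C\sum_j\|Y_j\|_4^2$ for martingale differences $Y_j$, gives
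$$\|(A^2b)_t-(A^2\beta)_t\|_4\le CN^{-1/2},\qquad |(A^2\beta)_t|\le\rho. \tag{9}$$

**Step 3: The estimate is accurate.** Put $\dot x_s=f(x_s)+B(x_s)u_s$. For $t\ge2N$,
$$\frac{\bar y_t-\bar y_{t-N}}{Nh}=(A^2\dot x)_t+\eta\,\frac{(A\zeta)_t-(A\zeta)_{t-N}}{Nh}.$$
The noise term has $L^4$ norm at most $CN^{-3/2}/h$. For $t-2N\le s<t$, we have $\|x_s-\bar y_t\|_8\le C(Nh+N^{-1/2})$. By the Lipschitz bounds and Hölder's inequality,
$$\big\|(A^2\dot x)_t-f(\bar y_t)-B(\bar y_t)(A^2u)_t\big\|_4\le Ch^{1/5}.$$
Since $B^+$ is bounded and $B^+B=I$, these estimates and (8) give $\|\hat g_t-(A^2b)_t\|_4\le Ch^{1/5}$. By (9), the distance from $\hat g_t$ to the ball of radius $\rho-\varepsilon$ has $L^4$ norm at most $\varepsilon+Ch^{1/5}$. Consequently,
$$\|\tilde g_t-(A^2b)_t\|_4\le\varepsilon+Ch^{1/5}\qquad(t\ge2N).$$
For $t<2N$, the left side is at most $C$.

**Step 4: Comparing returns.** Decompose
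$$u_t-v_t=(u_t-m_t-b_t)+(A\tilde m-\tilde m)_t+(b-A^2b)_t+(A^2b-\tilde g)_t-\sigma\tilde\xi_t .$$
The second and third terms are averages of telescoping differences with shifts at most $2N$. The partial sums of the five terms thus have $L^4$ norms at most
$$Cn/N,\qquad CN,\qquad CN,\qquad CN+n(\varepsilon+Ch^{1/5}),\qquad C\sqrt n,$$
respectively. Lemma 3 gives $[x-z]_2\le C(\varepsilon+h^{1/5})$, which bounds the difference in state rewards.

For the costs, convexity gives $\ell(m_t)\le\frac1N\sum_{i=1}^N\ell(\tilde m_{t-i})$. Since $\ell\ge0$ and the discount weights are nonincreasing,
$$h\sum_{t<n}\gamma^{th}\ell(m_t)\le h\sum_{t<n}\gamma^{th}\ell(\tilde m_t)+Nh\,\ell(m_\circ).$$
Thus $\mathbb E\,G(x,m)\ge\mathbb E\,G(z,\tilde m)-C(\varepsilon+h^{1/5})$. Combine this with (7) and take the infimum over real adversaries. □

**Proof of Corollary 1.** Let $\varepsilon=h^{1/4}$, and write $V_{\mathcal U}$ and $V_r$ for the suprema over $\Pi$. Thms. 1 and 2 give $|V_{\mathcal U}-V_{\rho-\varepsilon}|\le Ch^{1/5}/\eta$. Monotonicity in the radius and Thm. 2 give $0\le V_{\rho-\varepsilon}-V_\rho\le Ch^{1/5}$. This proves the first claim. If $J_{\mathcal U}(\pi)\ge V_{\mathcal U}-\delta$, then (2) gives $J_{\rho-\varepsilon}(\pi)\ge V_{\rho-\varepsilon}-\delta-Ch^{1/5}/\eta$. □

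### B.4 Proof of Theorem 3

**Part 1.** Define
$$g(x,m)=B(x)^+\big(\tilde f(x)-f(x)+(\tilde B(x)-B(x))m\big),\qquad\Gamma(x)=B(x)^+\big(\tilde B(x)-B(x)\big).$$
Then $|g|\le r_*$, and $\Gamma$ is bounded. Since $r_*<\infty$ and $M$ has interior, both $\tilde f-f$ and the columns of $\tilde B-B$ lie in the range of $B$. Hence, for all $a\in\mathbb R^k$ and $m\in M$,
$$f+B\big(a+g+\Gamma(a-m)\big)=\tilde f+\tilde Ba .$$
The alternative plant is therefore a force adversary of radius $r_*$, with $\kappa=\sup\|\Gamma\|$. Apply (2) with $\varepsilon=\min\{1,\rho-r_*\}$.

**Part 2.** There are $x_0$ and $m\in M$ such that the velocities $F=f(x_0)+B(x_0)m$ and $\tilde F=\tilde f(x_0)+\tilde B(x_0)m$ satisfy $\tilde F-F\notin\{B(x_0)g:|g|\le\rho\}$. Strict separation gives a unit vector $\psi$ and $\alpha>0$ with
$$\langle\psi,\tilde F\rangle\le K-\alpha,\qquad K:=\langle\psi,F\rangle-\rho\,|B(x_0)^\top\psi| .$$
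Take the constant policy $m$, the reward $R(x)=\sin\langle\psi,x-x_0\rangle$, $\ell=0$, $\gamma=1$ and $T\le1$. In the rest of this proof, constants do not depend on $T$.

Under any clock, $\|x_t-x_0\|_2\le Cth$. Lemma 1 gives $|\mathbb Eu_t-m|\le\rho$ for $t\ge D$. Freezing the coefficients of (1) at $x_0$ therefore gives
$$\mathbb E\langle\psi,x_t-x_0\rangle\ge Kth-C(th)^2-Ch .$$
On the alternative plant, the same expectation is at most $(K-\alpha)th+C(th)^2$. Using $|\sin s-s|\le s^2$ and summing over $t$,
$$\limsup_{h\to0}\big(\tilde J(\pi)-J_{\mathcal U}(\pi)\big)\le-\alpha T^2/2+CT^3 .$$
This is negative for small $T$.

**Part 3.** Part 2 used only two facts about the constant policy: $\|u_t\|_2\le C$, and $|\mathbb Eu_t-m|\le\rho$ for $t\ge D$. The first holds in all three models. We check the second with $\rho=0$.

It is immediate when delays are independent of the commands, and when only readings are delayed. In a DTR-SMDP, let $E_s$ be the event that the epoch containing time $t$ began at time $s$. This event is determined by the history before the decision at $s$ and by the holding time drawn there. It is therefore independent of the exploration noise sampled at $s$. Summing over $s$ gives $\mathbb Eu_t=m$.

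Since $M$ has interior, any plant other than $(f,B)$ has $\tilde F\ne F$ at some $(x_0,m)$. The argument of Part 2 then applies. □

### B.5 Proofs for Section 3.4

**Proof of Theorem 4.** Absorb the feedback into the drift, replacing $f$ by the bounded Lipschitz map $f+B\mu$. Under a force adversary, the remaining input is $g_t+\sigma(I+\Gamma_t)\xi_t$. Under a clock, it is $\sigma\xi_{t-d_t}+(m_{t-d_t}-m_t)$. The last term is bounded, and has $L^4$ norm at most $Ch$ for $t\ge D$. Its partial sums are therefore bounded in $L^4$. Put $\varepsilon=\sqrt h$.

*From forces to clocks.* Given $\varphi$ of radius $\rho$, the clock privately simulates the entire experiment $(\mu,\varphi)$. Let $v_s=g_s+\sigma(I+\Gamma_s)\tilde\xi_s$ be the remaining input in that simulation. The clock uses the scoring rule of Appx. B.2 with
$$X_s=\sigma N_s\xi_s+\varepsilon\theta_s-v_s .$$
The simulation is part of its seed, so (5) applies. Since $|g_s|\le\rho$, condition (4) follows as in Step 3 there.

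*From clocks to forces.* Given $\chi$, the force adversary privately simulates $(\mu,\chi)$. Let $\tilde b_t$ be the executed noise in that simulation. The adversary plays $g_t=\rho\theta_t$ and $\Gamma_t=0$, where (3) is applied to
$$X_t=\sigma\xi_t+(\rho+\varepsilon)\theta_t-\tilde b_t .$$
The vector $S_{t-2D}$ depends only on the simulation's $\mathcal H_{t-D}$ and on earlier real noises, which are independent of the simulation and of $\xi_t$. Lemma 1 therefore gives (4).

In both cases, the cumulative input difference equals $S_t-\varepsilon\sum_{s<t}\theta_s$ up to a term bounded in $L^4$. Lemmas 2 and 3 bound the distance between the real and simulated trajectories by
$$[x-z]_2\le Ch\,(1/\varepsilon+n\varepsilon)\le C\sqrt h .$$
Since $R-\ell\circ\mu$ is Lipschitz, each adversary reproduces the other's return up to $C\sqrt h$. Taking infima proves the theorem. □

**Proof of Proposition 1.** We modify Appx. B.2. The primitive $\xi_s$ now stands for the randomness used to sample $a_s$, together with an independent uniform variable $V_s$ drawn by the clock. The virtual plant uses an independent sample $\tilde a_s\sim\nu_s$, with input $v_s=m_s+g_s+(I+\Gamma_s)(\tilde a_s-m_s)$.

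Let $F_s$ be the distribution function of $\langle\theta_s,a\rangle$ for $a\sim\nu_s$, and let $Y_s=\langle\theta_s,a_s\rangle$. Use the score
$$Q_s=F_s(Y_s-)+V_s\big(F_s(Y_s)-F_s(Y_s-)\big),$$
and execute the highest-scoring command in the window. The scores are i.i.d. uniform, and $Y_s=F_s^{-1}(Q_s)$ almost surely.

In the hybrid, $F_s$ is $\mathcal K_s$-measurable. Command $s$ lies in $D$ windows, so $\hat{\mathbb E}[N_s\mid\mathcal K_s,Q_s]=DQ_s^{D-1}$. Hence
$$\hat{\mathbb E}[N_sY_s\mid\mathcal K_s]=\int_0^1F_s^{-1}(q)\,Dq^{D-1}\,dq\ \ge\ \langle\theta_s,m_s\rangle+\rho',$$
because the integral is the expected maximum of $D$ independent samples from $F_s$. The vector $\tilde a_s-m_s$ is centered given $(S_{s-2D},\Gamma_s)$. So (4) holds, and the rest of the proof is unchanged. □

**Proof of Proposition 2.** Let $\tau^+$ and $\tau^-$ maximize and minimize $\tau(j)$ over $\mathcal U$. We make two changes in Appx. B.2. First, the virtual plant uses the real noise, $\tilde\xi=\xi$. In the hybrid, $(z,y,m,a)$ then has the law of the experiment $(\pi,\varphi)$. Second, the clock plays $\tau_t=\tau^+$ if $Z_{t-j}>0$, and $\tau_t=\tau^-$ otherwise. The scores are still i.i.d., so the delays are i.i.d. with law $(\tau^++\tau^-)/2$.

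Replace $\mathcal K_s$ by the $\sigma$-field generated by $\mathcal H_s$ and $\zeta_s$. It determines $m_s,g_s,\Gamma_s$ and $S_{s-2D}$, and it is independent of $\xi_s$ and of the scores with index at least $s$. For $i<j$, the probability $\tau_{s+i}(i)$ is a constant. For $i\ge j$, it is a function of $Z_{s+i-j}$, whose index is at least $s$ and equals $s$ only when $i=j$. Therefore
$$\hat{\mathbb E}[N_s\mid\mathcal K_s]=1,\qquad\hat{\mathbb E}[N_sZ_s\mid\mathcal K_s]=\frac{\tau^+(j)-\tau^-(j)}{\sqrt{2\pi}}=\frac{\rho''}{\sigma}.$$
It follows that $\hat{\mathbb E}[\langle\theta_s,X_s\rangle\mid\mathcal K_s]=\rho''-\langle\theta_s,g_s\rangle\ge\varepsilon$. This gives (4). The tracking bound and the change of measure proceed as before. □
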